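# The depth required for expressive pooling in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pooling operator in a Graph Neural Network (GNN) is called expressive if it keeps apart the graphs that the preceding message-passing (MP) layers have separated. This leaves out the graphs that the Weisfeiler-Lehman (WL) test would separate only in later rounds. We determine how deep a GNN must be to keep all of these apart, when pooling assigns each node to at most one supernode by an arbitrary rule. For a pooling layer that reduces $N$ nodes to $K=\Theta(N)$ supernodes, $N-K+1$ preceding MP layers are sufficient and $N-K-O(\log N)$ are necessary. When MP and pooling layers alternate, the optimal total depth is $\Theta(\log N/\log\log N)$. Pooling can therefore make a GNN exponentially shallower, but only if its first layers remove very few nodes.

## 1 Introduction

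GNNs with injective MP layers distinguish the same graphs as the WL test [2, 3], provided that they are deep enough. On graphs with $N$ nodes, a flat GNN can need $N-O(\sqrt N)$ layers [4], and the test can take $N-1$ rounds to stabilize [5].

Bianchi and Lachi [1] extended the study of expressiveness to hierarchical GNNs. They proved that a broad class of pooling operators keeps two graphs distinguishable, under the hypothesis that the MP layers have already given them different feature sums. Later work identified operators that also separate some WL-equivalent graphs [6], and obtained further power by processing the subgraphs that the clusters induce [7]. A related line compresses a graph exactly by merging nodes with the same WL color [8].

To our knowledge, none of these results says how early pooling can take place. Guaranteeing the hypothesis of [1] for all WL-distinguishable pairs takes about $N$ layers, after which the rest of the network has nothing left to separate. One might hope that a better operator would carry the unprocessed structure into the coarsened graph, so that the hypothesis could be dropped. We determine how far this is possible. We make three contributions.

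- For one pooling layer, we prove a sharp trade-off: up to lower-order terms, each MP layer pays for the removal of one node. The lower bound holds even if the clusters are chosen with unlimited computation.
- For many pooling layers, we prove that, on some graph, the first $t$ of them can remove only $(\log N)^{O(t)}$ nodes. Hence depth $(1-o(1))\log N/\log\log N$ is necessary.
- We match this depth up to a constant factor, with operators in the class of [1]. The resulting GNN also determines every non-regular graph up to isomorphism.

## 2 Background

### 2.1 Graph neural networks

A graph $\mathcal G$ has a symmetric adjacency matrix $\mathbf A$ and node features $\mathbf X$. Input graphs are simple, have $N$ nodes, and take features from a finite set. Pooled graphs can have weights and loops. An MP layer computes

$$\mathbf x_v^{l}=\phi^{(l)}\big(\mathbf x_v^{l-1},\ A_{vv},\ \{\!\{(A_{vu},\mathbf x_u^{l-1}):u\ne v,\ A_{vu}\neq0\}\!\}\big),$$

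and a `READOUT` is a function of the multiset of final features. The layers may depend on $N$, and their width is unrestricted. Our constructions only use weighted sum aggregation, as in GIN [2]. Logarithms are in base 2.

### 2.2 Expressive power of graph neural networks

The WL test starts from the features. In each round it recolors a node by its color and by its total edge weight toward each color. We write $\mathcal G_1\neq_{WL}\mathcal G_2$ if the color multisets differ in some round. On an input graph, $\mathbf x_v^L$ is a function of the color of $v$ after $L$ rounds, and suitable layers make it a one-hot code of that color [2, 3].

A partition is *equitable* if nodes in the same cell have the same feature and the same total weight toward each cell. These values and the cell sizes are its *parameters*. Two graphs are WL-equivalent exactly when they have equitable partitions with the same parameters (see [10]). The stable coloring gives one direction, and induction on the rounds gives the other.

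We call a GNN *WL-complete* if it gives different outputs to all pairs of $N$-node inputs with $\mathcal G_1\neq_{WL}\mathcal G_2$.

### 2.3 Graph pooling operators

We describe pooling by its selection, reduction, and connection functions [9]. An operator is *hard* if it has the following form.

- `SEL` is any deterministic function of the graph that the layer receives. It returns a 0/1 assignment matrix $\mathbf S$ with at most one 1 per row and no zero column. A zero row is a dropped node.
- `RED` computes the feature of each supernode from the multiset of its members' features.
- `CON` applies a function that fixes 0 to each entry of $\mathbf S^T\mathbf A\mathbf S$. It may use a different function on the diagonal.

Supernodes are listed in the order of their first members. This prevents their order from being used as memory, and is no restriction when the rest of the GNN is permutation invariant.

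A hard operator is *additive* if it drops no node and returns $\mathbf X_P=\mathbf S^T\mathbf X$ and $\mathbf A_P=\mathbf S^T\mathbf A\mathbf S$.

Theorem 1 of [1] states that two pooled graphs have different features if (1) the feature sums differ before pooling, (2) the rows of $\mathbf S$ have a constant positive sum, and (3) $\mathbf X_P=\mathbf S^T\mathbf X$. Additive operators satisfy conditions 2 and 3.

## 3 Depth required by graph pooling operators

We first consider a single pooling layer, then a hierarchy of them, and finally the operators in common use.

### 3.1 A single pooling layer

Let $L^*(N,K)$ be the least $L$ for which some $L$ MP layers, followed by some hard operator with at most $K$ supernodes, map all WL-distinguishable $N$-node inputs to WL-distinguishable graphs.

**Theorem 1.** *For $1\le K<N$,*

$$N-\sqrt{K^2+10N\log N}-2\log N-18\ \le\ L^*(N,K)\ \le\ N-K+1 .$$

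*The upper bound is achieved by an additive operator. Below the lower bound, two connected WL-distinguishable graphs with constant features are mapped to identical pooled graphs.*

The proof is in Appendix A. For a fixed pooling ratio $\rho=K/N$, the threshold is $(1-\rho)N$ up to $O(\log N)$. For every $K$, it is $N-K$ up to $O(\sqrt{N\log N})$.

The lower bound attaches a dense regular graph on about $N-L$ nodes to a long ladder. The WL test can read the dense part only after a signal has traveled down the ladder and back, a mechanism taken from the graphs of Kiefer and McKay [5]. Until then the features contain none of its roughly $(N-L)^2/2$ bits, and a smaller pooled graph cannot store them.

The upper bound merges nodes of *different* colors. If a single node of a color is hidden in a supernode, its edges can be recovered by subtraction, because every node has counted its neighbors of that color.

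### 3.2 A hierarchy of pooling layers

A *hierarchical GNN of depth $T$* consists of $T$ blocks and a `READOUT`. Each block is an MP layer followed by a hard operator, which may be the identity. The number of supernodes may depend on the graph.

**Theorem 2.** *There is a constant $C$ with the following property. For every $N\ge2$ and every WL-complete hierarchical GNN, there is a connected input with constant features and maximum degree $O(\log N)$ on which, for every $t$, the first $t$ blocks remove fewer than $(C\log N)^{t+1}$ nodes. Moreover,*

$$T\ge(1-o(1))\frac{\log N}{\log\log N}.$$

**Theorem 3.** *There is a permutation-invariant, WL-complete hierarchical GNN with additive operators and depth $O(\log N/\log\log N)$. Its output determines the input up to isomorphism, unless the input is a regular graph with constant features.*

*The same separation guarantees hold at depth $3\lceil\log N\rceil+2$ for a polynomial-time selection rule that merges only pairs of nodes and may break ties arbitrarily.*

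The proofs are in Appendices B and C. Theorem 2 uses edge switchings in random regular graphs (see [15]). With degrees of order $\log N$, merging two nodes far from all earlier merges destroys more information than the choice of the two nodes can record. Each MP layer enlarges the region near earlier merges by a factor of only $O(\log N)$.

Theorem 3 turns pooling into individualization and refinement [16]. Merging a node with one whose feature is unique loses nothing and exposes its neighborhood. This creates new unique features, and their number doubles every three blocks. To grow faster, the network makes merges that lose a few bits, and records those bits in the way it groups nodes with unique features. One step is a variant of Zemlyachenko's color valence reduction [17].

### 3.3 Consequences for existing pooling operators

Graclus [11], $k$-MISPool [12], Top-$k$ [13], and SAGPool [14] use hard assignments. Theorem 1 applies to them once their scoring layers are counted among the MP layers. Dense operators such as DiffPool [18], MinCutPool [19], and DMoN [20] fail on the same graphs.

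**Corollary 1.** *Let $N\ge34$ and $L\le N-31$. Suppose that each row of a real matrix $\mathbf S$ is computed from the corresponding row of $\mathbf X^L$. Then, for any number of supernodes, two connected WL-distinguishable graphs have the same $\mathbf X^L$, $\mathbf S^T\mathbf X^L$, and $\mathbf S^T\mathbf A\mathbf S$.*

Since $N$ injective MP layers always suffice, we obtain the following comparison.

| Architecture | MP layers needed for WL-completeness |
|---|---|
| Flat | $N-O(1)$ |
| Dense pooling computed from the features | $N-O(1)$ before pooling |
| Best hard pooling with fixed ratio $\rho$ | $(1-\rho)N\pm O(\log N)$ before the first pooling |
| Best hard pooling with a free schedule | $\Theta(\log N/\log\log N)$ in total |

This bears on the debate over whether pooling contributes anything to a GNN [21]. It can save exponentially many layers. However, a network that begins its coarsening by halving the graph still needs about $N/2$ layers, however well it clusters.

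## 4 Conclusions

We determined how far condition 1 of [1] can be relaxed for hard pooling. One pooling layer saves about as many MP layers as it keeps nodes, while a gradual hierarchy reduces the depth to $\Theta(\log N/\log\log N)$.

The analysis has three limitations. First, it concerns worst-case inputs and unrestricted width, and does not address training. Second, our operators may merge non-adjacent nodes, and we give an efficient selection rule only for depth $O(\log N)$. Third, the lower bounds do not cover node identifiers, layers that return to the input graph after pooling, or soft assignments computed directly from the topology.

# Appendices

## A Proof of Theorem 1 and Corollary 1

### A.1 Graphs with a hidden core

**Lemma 1.** *Let $m\ge12$ be even, $r=\lceil\log m\rceil$, and $N\ge m+2r+14$. Every $(m/2)$-regular graph $H$ on $\{1,\dots,m\}$, called the core, extends to a connected $N$-node graph $\mathcal G_H$ with constant features, by adding edges that do not depend on $H$, so that:*

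*(a) for $L\le N-m-2r-11$, the matrix $\mathbf X^L$ is independent of $H$ and has equal rows on the core;*

*(b) $\mathcal G_H\ne_{WL}\mathcal G_{H'}$ whenever $H\ne H'$.*

*Proof.* Write $N=m+2\ell+12+e$ with $e\in\{0,1\}$, and put $n=\ell-r\ge1$. Add the following parts to $H$.

- A ladder, with paths $a_1\dots a_\ell$ and $b_1\dots b_\ell$ and rungs $a_ib_i$. If $e=1$, add a node adjacent to $a_1$ and $b_1$.
- Edges to the core. Give the core nodes distinct $r$-bit words that form a set closed under complementation. For $i\le r$, join a core node to $a_i$ if its $i$-th bit is 0, and to $b_i$ otherwise.
- Two caps, obtained from $K_4$ and $K_{3,3}$ by subdividing one edge. Join their subdividing nodes, the *roots*, to $a_\ell$ and $b_\ell$ respectively.

The *head* consists of the core, the first $r$ rungs, and the optional node. It is exactly the set of nodes whose degree is not 3.

(a) Compare $\mathcal G_H$ with the graph in which the caps are replaced by an infinite continuation of the ladder. In that graph the core, the optional node, and the individual rungs form an equitable partition whose parameters are independent of $H$. Its colors are therefore constant on the core and independent of $H$.

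Match the roots with rung $\ell+1$. We claim that a head node, ladder node, or root at distance $d$ from the head has the same color in both graphs in every round $t\le2n+2-d$. For a root, $d=n+1$ and all nodes within distance $n$ have degree 3. Up to round $n+1$, both colors thus equal the color of a node in the 3-regular tree. Every other node in the claim has the same neighbors in both graphs, each at distance at most $d+1$ from the head. The claim follows by induction on $t$.

Hence, up to round $2n+2\ge N-m-2r-11$, the core has a single color that is independent of $H$. The neighborhoods of all other nodes are independent of $H$, so by induction their colors are too.

(b) The stable color of a node determines its degree. It also determines its distance to any set defined by colors, including the distance within a subgraph defined by colors.

The nodes at distance $n+3$ from the head form the last layers of the two caps. They have two neighbors at distance $n+2$ in the first cap, and one in the second. So the colors identify each of these two layers. They also identify the core, whose degree $m/2+r\ge m/2+4$ exceeds all other degrees.

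With the core deleted, the distances to the two last layers are $(\ell-i+3,\ell-i+4)$ for $a_i$, and the reverse for $b_i$. This identifies every ladder node, and hence the word of every core node. If $\mathcal G_H$ and $\mathcal G_{H'}$ are WL-equivalent, each core node therefore has the same color in both, and so the same core neighbors. ∎

**Lemma 2.** *Let $m\ge12$ be even and $M=\binom m2$. There are at least $2^Mm^{-m-2}$ labeled $(m/2)$-regular graphs on $m$ nodes.*

*Proof.* This is a standard estimate. Let $p=m^2/(4M)$. The binary entropy satisfies $h(p)\ge4p(1-p)=1-(m-1)^{-2}$. Thus at least $2^{Mh(p)}/(M+1)\ge2^M/m^2$ graphs have $m^2/4$ edges. They have at most $m^m$ degree sequences, so it suffices to show that the constant sequence is the most frequent.

Suppose that $d_u\ge d_v+2$. Fix the edges avoiding $u$ and $v$, the status of $uv$, the common neighbors, and the set $W$ of other nodes adjacent to exactly one of $u,v$. There are $\binom{|W|}{a}$ completions, where $2a-|W|=d_u-d_v$. Moving one unit of degree from $u$ to $v$ gives $\binom{|W|}{a-1}\ge\binom{|W|}{a}$ completions. Repeating this step leads to the constant sequence. ∎

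### A.2 The lower bound

Suppose that no two connected WL-distinguishable graphs with constant features have identical pooled graphs. Let $m$ be the largest even integer with $m\le N-L-2\lceil\log N\rceil-14$. Then $L\ge N-m-2\log N-17$, so it suffices to prove

$$m\le1+\sqrt{K^2+10N\log N}.\tag{1}$$

The lower bound is trivial for $N\le18$. For larger $N$, (1) is trivial if $m<12$. We may therefore apply Lemma 1.

All the graphs $\mathcal G_H$ have the same $\mathbf X^L$, so they must have distinct pairs $(\mathbf S,\mathbf S^T\mathbf A\mathbf S)$. There are at most $(K+1)^N\le N^N$ matrices $\mathbf S$. Fix one. For $i\le j$, let $x_{ij}$ count the unordered pairs of core nodes with one member in supernode $i$ and the other in supernode $j$. Then $\sum x_{ij}\le M$, and $\mathbf S^T\mathbf A\mathbf S$ takes at most $\prod(x_{ij}+1)$ values.

Every integer $x\ge0$ satisfies $\log(x+1)\le(3x+2)/5$. By Lemma 2,

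$$M-(m+2)\log m\le N\log N+\tfrac35M+\tfrac15K(K+1).$$

Hence $m(m-1)\le K(K+1)+10N\log N$, which implies (1). ∎

### A.3 The upper bound

Let $L=N-K+1$, and let $\mathbf X^L$ consist of one-hot codes of the round-$L$ colors. Call a graph *stable* if round $L$ splits no color class. In a stable graph, merge any $L$ nodes into one supernode.

In any other graph, every round has split a class, so round $L-1$ has at least $L$ classes. Merge a set $R$ of $L$ nodes from distinct such classes. In both cases all remaining nodes stay single, which gives $K$ supernodes.

Suppose that two pooled graphs are WL-equivalent. Their feature sums agree, so the inputs have the same multiset of round-$L$ colors. In particular, both or neither are stable. If both are, their color classes are equitable partitions with the same parameters.

Otherwise, take equitable partitions of the pooled graphs with the same parameters. The supernode $R$ forms a cell, and its feature lists the colors of its members. Replace this cell by the singletons $\{w\}$ for $w\in R$, matched across the two graphs by color. Let $C_w$ be the round-$(L-1)$ class of $w$. For every node $v$,

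$$A_{vw}=\sum_{u\in C_w}A_{vu}-\sum_{u\in C_w\setminus\{w\}}A_{vu}.\tag{2}$$

The first sum is determined by $\mathbf x_v^L$. The set $C_w\setminus\{w\}$ is a union of cells outside $R$.

For $v\notin R$, equation (2) determines $A_{vw}$ from the cell of $v$ and the common parameters. By symmetry, this determines the weight from each node of $R$ to each cell outside $R$. Then (2) also determines $A_{vw}$ for $v\in R$. The inputs thus have equitable partitions with the same parameters. ∎

### A.4 Dense operators

Apply Lemma 1 with $m=12$ and $r=4$. The matrices $\mathbf X^L$ and $\mathbf S$ are independent of $H$, and $\mathbf S$ has equal rows on the core. So $\mathbf S^T\mathbf A\mathbf S$ depends on $H$ only through its number of edges, which is fixed. This proves Corollary 1. The same argument applies to the degree-normalized adjacency matrix. ∎

## B Proof of Theorem 2

We may assume that $N$ is large, by increasing $C$. Set

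$$D=\lceil448\log N\rceil+1,\qquad k=D+1,\qquad \Delta=2k+D,\qquad\lambda=40(\Delta+1).$$

### B.1 A sparse family

On nodes $v_1,\dots,v_N$, join $v_i$ and $v_j$ whenever $1\le|i-j|\le k$. Let $U$ be whichever of $\{v_2,\dots,v_N\}$ and $\{v_3,\dots,v_N\}$ has even size.

A *configuration* $\omega=(\mu_1,\dots,\mu_D)$ is a tuple of perfect matchings of $U$. Adding them gives a multigraph $\mathcal G_\omega$ with constant features. Its maximum degree is $\Delta$, and every node outside the set $B_0$ of the first $k$ and last $k$ nodes has degree exactly $\Delta$.

Call $\omega$ *valid* if its matchings are edge-disjoint and contain no edge $v_iv_j$ with $|i-j|\le2k$. In that case $\mathcal G_\omega$ is simple. All probabilities refer to a uniformly random configuration.

**Lemma 3.** *A configuration is valid with probability at least $N^{-2D\Delta}$. Distinct graphs arising from valid configurations are WL-distinguishable.*

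*Proof.* Given the earlier matchings, $\mu_j$ must avoid a graph of maximum degree at most $d=4k+D$. While $q>2d+2$ nodes are unmatched, the first of them has at least $q-1-d$ allowed partners. The last $2d+2$ nodes can be matched by Dirac's theorem, since their allowed graph has minimum degree at least $d+1$ and is therefore Hamiltonian.

So at least $(|U|-2d-3)!!$ of the $(|U|-1)!!$ matchings are allowed. This fraction is at least $N^{-d-1}\ge N^{-2\Delta}$, which proves the first claim.

For the second, we show that the stable color of a node determines its index, by a rule that is independent of $\omega$. The node $v_1$ is the only one of degree $k$. Its neighbors $v_2,\dots,v_{k+1}$ have distinct degrees that do not depend on $\omega$.

For $i\ge k+1$, the node $v_{i+1}$ is the only node after $v_i$ adjacent to all of $v_{i-k+1},\dots,v_i$. Indeed, a node $v_j$ with $i+2\le j\le i+k+1$ is not adjacent to $v_{i-k+1}$, and a later node would need $k>D$ matching edges. Thus the colors determine all indices, and hence all edges. ∎

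### B.2 Pooling histories

After $t$ blocks, the input nodes are partitioned into supernodes and a marked set of dropped nodes. Call this partition $\Pi_t$, and call $(\Pi_1,\dots,\Pi_t)$ the *history*. Let $M_t$ be the set of input nodes that have been merged or dropped. The first $t$ blocks remove at most $|M_t|$ nodes.

**Lemma 4.** *Fix a history $h$ of length $t$ with $|M_r|<\lambda^{r+1}$ for $r<t$ and $m=|M_t|\ge\lambda^{t+1}$. For a WL-complete GNN,*

$$\Pr[\omega\text{ is valid and }\mathcal G_\omega\text{ has history }h]\le2^{-m(D-1)/64}\le N^{-7m}.$$

*Proof.* **Step 1: dividing the configurations into orbits.** For any configuration, define $B_r=\mathcal N[B_{r-1}]\cup M_r$ for $1\le r<t$. Here $\mathcal N[\cdot]$ is the closed neighborhood in $\mathcal G_\omega$, and $M_r$ is taken from $h$. Put $B=B_{t-1}$. Induction gives $|B_r|\le2\lambda^{r+1}$, so

$$|\mathcal N[B]|\le2(\Delta+1)\lambda^t\le m/20.$$

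Fix, as a function of $h$, at least $(m-1)/3$ disjoint pairs of nodes, each within a cell of $\Pi_t$. The dropped set counts as a cell. Let $\mathcal P$ consist of those pairs that avoid $\mathcal N[B]$. Then $|\mathcal P|\ge m/4$, and these pairs lie in $U$.

For $i\in\mathcal P$ and $j\le D$, the *switch* $(i,j)$ exchanges the two nodes of pair $i$ in $\mu_j$. The switches are commuting involutions. They change no edge incident with $B$, so they preserve every $B_r$, as well as $\mathcal N[B]$ and $\mathcal P$. They therefore partition the configurations into orbits. They also preserve the number of edges within each cell and between any two cells of $\Pi_t$.

**Step 2: an orbit contains at most one valid graph with history $h$.** Take two such graphs. We show by induction on $r<t$ that, after block $r$, they have the same features, and all nodes outside $B_r$ share one feature.

Each supernode at that stage is either contained in $B_r$ or is a single node outside it. Supernodes of the first kind have the same incident weights in both graphs. A node of the second kind has the same weights toward those supernodes. It also has the same number of neighbors outside $B_r$, because its input degree is $\Delta$. Edges between single nodes have a common weight, as do their loops.

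The next MP layer thus gives the same features in both graphs, with one common value outside $\mathcal N[B_r]$. Applying `RED` completes the induction. It also shows that the features agree after block $t$.

Before the $t$-th pooling, the adjacency matrices differ only in edges between single nodes outside $B$. These edges have a common weight, and their counts within and between the cells of $\Pi_t$ agree. So the pooled graphs are identical, and the GNN gives the same output. By Lemma 3 and WL-completeness, the two inputs are equal.

**Step 3: one valid graph occupies a small part of its orbit.** Let $\omega$ be valid. Applying each switch independently with probability $1/2$ gives a uniform element of its orbit. We bound the probability that the graph is still $\mathcal G_\omega$.

Choose a set of *active* pairs in $\mathcal P$. Call $(i,j)$ *free* if $i$ is active and neither of its two partners in $\mu_j$ lies in an active pair. At most one matching joins the two nodes of a pair to each other. For every other $j$, a uniformly random active set makes $(i,j)$ free with probability at least $1/8$. We can therefore fix an active set with at least $|\mathcal P|(D-1)/8$ free switches.

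Condition on the switches that are not free. For an active pair $i=\{u,v\}$, form an auxiliary multigraph with one edge for each free $(i,j)$, joining the partners of $u$ and $v$ in $\mu_j$. It has no loops. Let $f_i$ be its number of edges. The free switches of $i$ choose which endpoint of each edge is joined to $u$, and no other free switch affects the neighbors of $u$ or $v$.

If the auxiliary graph has a node of degree at least 3, the resulting graph cannot be simple. Otherwise its components are paths and cycles. The graph $\mathcal G_\omega$ prescribes how often each node must be chosen. This leaves at most one solution on a path and two on a cycle. A cycle has at least two edges, so the probability of a solution is at most $2^{-f_i/2}$.

Different active pairs use independent switches. The total probability is at most $2^{-|\mathcal P|(D-1)/16}\le2^{-m(D-1)/64}$. Averaging over the orbits proves the lemma. ∎

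### B.3 The union bound

A partition $\Pi_r$ with $|M_r|\le a$ is specified by listing each node of $M_r$ with the first node of its cell, or with a symbol for being dropped. There are at most $(N+1)^{2a}$ such lists.

In Lemma 4, $\sum_{r<t}\lambda^{r+1}\le m$ and $t\le m$. For each $m$, there are thus at most $m(N+1)^{4m}\le N^{6m}$ histories. By considering the first $t$ with $|M_t|\ge\lambda^{t+1}$, we obtain

$$\Pr[\omega\text{ is valid and some }|M_t|\ge\lambda^{t+1}]\le\sum_{m\ge\lambda^2}N^{-m}<N^{-2D\Delta}.$$

By Lemma 3, some valid graph has $|M_t|<\lambda^{t+1}$ for all $t$. Since $\lambda=O(\log N)$, this proves the first statement.

Finally, regard the `READOUT` as an additional block that merges all remaining nodes. The first statement gives $N-1<\lambda^{T+2}$, and the bound on $T$ follows. ∎

## C Proof of Theorem 3

### C.1 Lossless moves

Only finitely many feature values can arise at each layer, whatever additive operators are used. Let each MP layer output a one-hot code of the node's feature and of its total weight toward each feature value.

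A *move* is such a layer followed by an additive operator. It is *idle* if it merges nothing. A *class* is a maximal set of nodes with equal features. During a move, classes refer to the features at its start. A node alone in its class is a *token*, and all other nodes are *ordinary*.

In every move below, each supernode with several members becomes a token. Consequently, ordinary nodes are input nodes, with 0/1 weights between them and no loops, and their classes can only split or shrink.

The output of a move lists the members of each supernode with their features. After numbering the members, it therefore determines

$$\mathbf S,\qquad\mathbf S^T\mathbf A\mathbf S,\qquad\mathbf P,\qquad\mathbf A\mathbf P,\tag{3}$$

where $\mathbf P$ is the class indicator matrix. In particular, it determines all weights incident with a token.

A *forest move* merges disjoint pairs such that drawing an edge between the two classes of each pair gives a forest, with no loops or parallel edges. Idle moves are forest moves.

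**Lemma 5.** *The output of a forest move determines its input up to isomorphism.*

*Proof.* Put $\mathbf Z=[\mathbf S\ \ \mathbf P]$. By (3) and symmetry, $\mathbf Z^T\mathbf A\mathbf Z$ is known. A vector $\mathbf y$ with $\mathbf y^T\mathbf Z=0$ vanishes on unmerged nodes and sums to zero on each pair and each class. Removing the leaves of the forest one at a time shows that $\mathbf y=0$. So $\mathbf Z$ has a right inverse, and $\mathbf A$ is determined. ∎

We use two procedures made of forest moves.

**Creating tokens (one move).** Arrange the non-singleton classes along a path, and merge one pair for each edge, using distinct nodes. From $q$ classes, this gives at least $q-1$ tokens.

**Absorbing nodes (two moves).** Given $c$ tokens and at most $c$ ordinary nodes, merge each of those nodes with its own token, and then make an idle move. The forest is a union of stars, and at least $c$ tokens remain. If $w$ is merged with $z$, each unmerged node $x$ learns $A_{xz}$ in the first move and $A_{xz}+A_{xw}$ in the second. Its feature therefore determines $A_{xw}$.

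We choose the nodes to absorb by a simulation. Start with the non-singleton classes, and call them *cells*. *Probing* $w$ splits every cell by adjacency to $w$ and then deletes $w$. Once the probed nodes are absorbed, the classes of the nodes left in the cells refine those cells.

### C.2 Logarithmic depth

Call a graph *resolved* if, for every ordinary node $w$ and class $C$, the weight $A_{wx}$ is constant over $x\in C\setminus\{w\}$. Our moves preserve this property.

One further MP layer and a sum `READOUT` determine a resolved graph up to isomorphism. Weights incident with tokens are read directly. For distinct ordinary nodes $w$ and $x\in C$, the weight $A_{wx}$ is the total weight from $w$ to $C$ divided by $|C\setminus\{w\}|$.

**Lemma 6.** *From a graph with $q\ge2$ classes, three forest moves give a graph that is resolved or has at least $2q-1$ classes.*

*Proof.* Create $c\ge q-1$ tokens. If no ordinary node remains, the graph is resolved.

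Otherwise, up to $c$ times, probe a node $w$ that lies in a non-singleton cell and is adjacent to exactly one of two other nodes that share a cell. Each probe adds at least one cell, because a cell splits even without $w$, and deleting $w$ does not empty its former cell. Absorb the probed nodes.

If $c$ probes were made, there are $c$ tokens and at least $c+1$ further classes. If fewer were possible, the graph is resolved. ∎

Unless the input is regular with constant features, an initial idle move gives at least two classes. Each application of Lemma 6 then doubles $q-1$ or resolves the graph. So $\lceil\log N\rceil$ applications resolve it. With the final MP layer, the depth is $3\lceil\log N\rceil+2$, and all selections take polynomial time.

The output determines the multiset of features after the first MP layer, since all encodings are injective and no node is dropped. It thus recognizes the regular inputs with constant features and determines their WL class. For every other input, we recover the resolved graph and apply Lemma 5 backward. This proves the second part of Theorem 3.

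### C.3 Moves that record what they lose

From now on $N$ is large and $s=\lfloor(\log N)^{1/20}\rfloor$. We introduce two further kinds of moves.

**Group moves.** For an ordinary node $w$ and a non-singleton class $C$, the *default* is the majority value of $A_{wx}$ over $x\in C$, with ties resolved as 0. The *exceptions* $E(w)$ are the ordinary nodes $x$ for which $A_{wx}$ differs from the default of their class.

A group move selects $g\ge1$ disjoint groups of $s^2$ ordinary nodes, and merges each group with its own token. Members of a group must have equal features after the MP layer, and each must have fewer than $s^2$ exceptions.

**Grid moves.** A *grid* $W$ consists of $s$ left parts and $s$ right parts, each with $s$ nodes that have never been merged. The *trace* of a node $x$ is the vector $(A_{xw})_{w\in W}$. A class is *mixed* for $W$ if its nodes have more than one trace.

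A grid move selects $g\ge1$ disjoint grids. It divides each grid into $s^2$ pairs, one for each choice of a left and a right part, and merges these pairs. We require the following.

1. Two moves earlier, each part lay in one class, and these classes were distinct over all parts of all grids.
2. For each grid, the mixed classes meet at most $s^3$ grids and contain at most $s^3/4$ distinct traces in total.
3. Any two of these traces differ in their sum over some pair or over some part.

The first requirement can be read from the current features, which encode the earlier ones. It also ensures that all merged pairs become tokens.

**Lemma 7.** *At most $2^{s^8g}$ non-isomorphic graphs can produce a given output by a group or grid move.*

*Proof.* The supernode sizes reveal the kind of move. We count the admissible matrices $\mathbf A$ that agree with (3). Weights between unmerged nodes and weights incident with tokens are known.

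In a group move, let $Y$ be a group, and let $Y'$ be a group or an unmerged ordinary node. Subtracting the token weights gives the sum of $\mathbf A$ over $Y\times Y'$. All entries of this submatrix have the same known default, so the sum reveals whether it contains an exception. For each $Y$, at most $s^4$ submatrices do, each with at most $s^4$ entries. Thus $s^8$ bits per group determine $\mathbf A$.

In a grid move, the features identify the parts. The grids are the connected components of the graph that the pairs form on the parts. From $\mathbf A\mathbf P$, we know which classes are mixed for a grid $W$, and all weights between $W$ and its unmixed classes.

For each $W$, specify the list of traces in requirement 2, and the weights between $W$ and every grid that meets a mixed class. This takes at most $s^5/2+4s^7\le s^8$ bits.

The remaining unknowns are traces of unmerged nodes $x$ in mixed classes. Their sums over pairs are given by $\mathbf S^T\mathbf A\mathbf S$. By requirement 1, the classes that meet a part contain no nodes of other parts. The sum over that part is therefore the weight from $x$ to these classes, minus its known weights to their unmerged nodes. Requirement 3 now identifies the trace. ∎

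Let $b$ be the least integer with $b!\ge2^{s^8g}$. Suppose that a group or grid move leaves at least $3b$ tokens unmerged. Let $z_1,\dots,z_{3b}$ be the first of them in a fixed order of the feature values.

For each isomorphism class of outputs, assign distinct permutations $\pi$ of $\{1,\dots,b\}$ to the candidates of Lemma 7. The *recorded* move also merges the triples $\{z_i,z_{b+i},z_{2b+\pi(i)}\}$, using the permutation assigned to the actual input.

These triples are the only supernodes with three members. Their features reveal $\pi$, and they can be separated again because all token weights are known. So a recorded move determines its input up to isomorphism. The triples also distinguish it from a forest move.

Call forest moves and recorded moves *legal*. Below we always have $c\ge2^{\sqrt{\log N}}$ and $g\le c$. Then $\log(\lfloor c/9\rfloor!)\ge s^8c$, so $c/3$ spare tokens suffice to record a move.

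### C.4 Optimal depth

**Lemma 8.** *Suppose that a graph has $c\ge2^{\sqrt{\log N}}$ tokens. Then either $O(1)$ legal moves give at least $c\sqrt s/6$ classes, or $O(\log s)$ legal moves resolve the graph.*

*Proof.* Put $f(n)=\min(\sqrt n,s)$, and let $\Psi$ be the sum of $f(|C|)$ over the sets $C$ of a partition. The function $f$ is subadditive, so refinement does not decrease $\Psi$. For $a\le a'$,

$$f(a)+f(a')-f(a+a')\ge f(a)/2.\tag{4}$$

This is immediate if $a'\ge s^2$, and otherwise follows from $\sqrt{a+a'}-\sqrt{a'}\le\sqrt a/2$.

Steps 1 and 2 either finish the proof or reach a graph with

$$\text{at least }c/3\text{ tokens}\qquad\text{and}\qquad\Psi(\text{classes})\ge cs/3.\tag{5}$$

**Step 1: nodes with many exceptions.** Up to $c$ times, probe a node that has at least $s^2$ exceptions with respect to the current cells. By (4) and subadditivity, the splitting increases $\Psi$ by at least $s/2$. Deleting the node loses at most 1. Absorb the probed nodes.

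If $c$ probes were made, (5) holds and we go to Step 3. Otherwise every ordinary node now has fewer than $s^2$ exceptions, since refinement cannot increase their number.

**Step 2: nodes with few exceptions.** If an idle move gives at least $sc$ classes, we are done. Assume that it gives fewer.

Choose a maximal sequence of pairs $(w_i,x_i)$ with $x_i\in E(w_i)\setminus\{w_i\}$, such that both nodes avoid $\bigcup_{j<i}(\{w_j\}\cup E(w_j))$. All the nodes $w_i$ and $x_i$ are distinct.

Suppose first that the sequence has fewer than $2s^5c$ terms. The union $Z$ of all the sets $\{w_j\}\cup E(w_j)$ has fewer than $2s^7c$ nodes. By maximality, every ordinary $w\notin Z$ has constant weight to $C\setminus(Z\cup\{w\})$ for every class $C$. Later moves preserve this property. After $O(\log s)$ applications of Lemma 6, the graph is resolved or we can create $|Z|$ tokens. In the latter case, absorbing the ordinary nodes of $Z$ resolves it.

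Suppose instead that the sequence has at least $2s^5c$ terms. Scan it backward. Keep each surviving index $j$, and discard the fewer than $s^2$ earlier indices $i$ with $x_i\in E(w_j)$. At least $2s^3c$ indices are kept. Among them, $x_i\in E(w_j)$ holds exactly when $i=j$.

Divide the kept nodes $w_i$ into groups of $s^2$ with equal features after the next MP layer. Fewer than $s^3c$ nodes are left over, so there are at least $g=\lfloor c/2\rfloor$ groups. Make a recorded group move with $g$ of them, followed by an idle move.

Each $x_i$ now knows its total weight to each group. Suppose that $x_i$ and $x_j$ shared a class, and that $w_i$ and $w_j$ are in different groups. The weight from $x_i$ to the group of $w_i$ differs from the default total by one, while the weight from $x_j$ equals it. So nodes $x_i$ associated with different groups now lie in different classes. Hence $\Psi\ge g\,f(s^2)=gs$. The $g$ merged groups are tokens, so (5) holds.

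**Step 3: turning large classes into tokens.** Assume (5). A class of size less than $s$ contributes less than $\sqrt s$ to $\Psi$, and any class contributes at most $s$. So either there are at least $c\sqrt s/6$ classes, and we are done, or at least $c/6$ classes have size at least $s$.

In the latter case, form $\lfloor c/(12s)\rfloor$ grids whose parts come from distinct classes. Up to $h=\lfloor c/(6s^2)\rfloor$ times, choose a grid whose traces would split the current cells into at least $s^3/8$ additional cells, and probe all its nodes. Each choice adds at least $s^3/8-2s^2\ge s^3/9$ cells. At most $c/3$ nodes are probed, so we can absorb them. If $h$ grids were chosen, we obtain at least $cs/60\ge c\sqrt s/6$ classes.

Otherwise, at least $c/(13s)$ grids remain. Each has fewer than $s^3/8$ mixed cells, which contain fewer than $s^3/4$ traces in total. Every cell meets at most one grid, and the current non-singleton classes lie within cells. Since absorption took two moves, requirements 1 and 2 hold.

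For requirement 3, give each part an independent uniform bijection from its nodes to the $s$ opposite parts. Pair the node of part $i$ sent to part $j$ with the node of part $j$ sent to part $i$.

Let $\delta\ne0$ be the difference of two listed traces, and suppose that it sums to zero on every part. Call a part *active* if $\delta$ is nonzero on it. An active part has $a$ entries $+1$ and $a$ entries $-1$ for some $a\ge1$. Its bijection gives a uniform choice among

$$\frac{s!}{a!\,a!\,(s-2a)!}\ge\binom s2$$

sign arrangements. If $\delta$ also sums to zero on every pair, each side must have at least two active parts. There are two cases.

- If a side has at least three active parts, the bijections on the other side prescribe their arrangements. The probability is at most $\binom s2^{-3}$.
- If each side has exactly two, each of these four parts must send its support onto the two opposite active parts. The probability is at most $\binom s2^{-4}$.

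A union bound over pairs of traces gives failure probability at most $\frac12(s^3/4)^2\binom s2^{-3}\le27/32$. So every grid has a suitable pairing. The $c/3$ tokens of (5) lie outside the grids, so the grid move can be recorded. It creates at least $cs/13\ge c\sqrt s/6$ tokens. ∎

Now take an input that is not regular with constant features. By Lemma 6, $O(\sqrt{\log N})$ moves resolve it or give at least $2^{\sqrt{\log N}}$ tokens. Then alternate Lemma 8 with the creation of tokens. Until the graph is resolved, each repetition multiplies the number of tokens by at least $\sqrt s/7$. There are at most $N$ tokens, so the graph is resolved after

$$O\Big(\sqrt{\log N}+\frac{\log N}{\log s}+\log s\Big)=O\Big(\frac{\log N}{\log\log N}\Big)$$

legal moves.

At each layer, let `SEL` make the first move of a shortest legal sequence that resolves the current graph. Let it stay idle if the graph is resolved or no such sequence exists. This rule depends only on the graph that the layer receives. Applying it to a canonical labeling makes the GNN permutation invariant.

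Every legal move can be inverted up to isomorphism. The decoding argument of Section C.2 therefore applies and completes the proof. ∎
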